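# How Much Can Fluid Antennas Accelerate Federated Learning? An Order-Optimal Law for Arbitrary Port Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fluid antennas have been proposed to protect over-the-air federated learning against fading. The convergence theorem of Park and Seo for this system, however, shows no benefit from additional ports or devices. We determine that benefit for nonconvex learning over OFDM, under any correlation between the ports. Ports, subcarriers and power act through one explicit quantity $C$. We give a protocol whose error is of the order of the centralized minimax rate plus a term proportional to $1/(CT)$, where $T$ is the number of rounds. A converse for all port selection rules, encoders and gradient-based learning algorithms shows that this bound is order-optimal for any fixed number of devices. The number of rounds needed to reach the centralized rate is optimal up to an absolute constant for every number of devices.

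## I. Introduction

Federated learning (FL) trains a shared model while the data remain on the devices. Over-the-air computation (AirComp) reduces its uplink cost by letting the channel add the local updates, but exposes them to fading and noise. A fluid antenna system (FAS) counters fading by moving each antenna to a favorable port. With OFDM, one port must serve all subcarriers, so it is unclear how much of the narrowband selection gain reaches the learning algorithm.

Park and Seo [1] combined these techniques in the FAir-FL algorithm. Their system has $M$ devices, $U$ ports, $F$ subcarriers and signal-to-noise ratio $s$ per OFDM symbol. Consider a $d$-dimensional problem with smoothness $\kappa$, initial gap $\Lambda$, gradient variance $\sigma^2$ and heterogeneity $\delta^2$. For every learning rate and channel threshold, the bound of [1, Theorem 2] on the squared gradient norm is at least

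$$\sqrt{\kappa\Lambda M(\sigma^2+M\delta^2)(1+dF/s)/T}.\tag{1}$$

The number of ports enters that bound only through a factor in $[1,2]$.

Let $G=\mathbb E\max_u|h_u|^2$ be the narrowband selection gain, and define

$$C=\max_{k\in[F]}\min\Big\{k\,l_k,\ s\Big(l_k+\frac Gk\Big)\Big\},\qquad l_k=\ln\frac{eF}{k},\qquad \Xi=\frac FC.\tag{2}$$

Suppose the devices have equal weights and each evaluates $EB$ sample gradients per round. Apart from an exponentially decaying term, we replace (1) by a constant times $\varepsilon_{\rm c}+\varepsilon_{\rm w}$, where

$$\varepsilon_{\rm c}=\sqrt{\frac{\kappa\Lambda\sigma^2}{MEBT}},\qquad \varepsilon_{\rm w}=\frac{\kappa\Lambda\,\Xi}{T}.\tag{3}$$

The term $\varepsilon_{\rm c}$ is unavoidable even for one machine that draws all $MEBT$ samples [2]. The term $\varepsilon_{\rm w}$ is the cost of the wireless link, and we prove that (2) is the correct measure of it.

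### A. Related Works

**Wireless Federated Learning.** Truncated channel inversion for FL goes back to [3], [4]. Recent protocols attain $O(T^{-1/2})$ under heterogeneous mobile fading [5] and with non-coherent detection [6]. They need less channel knowledge than ours, but their order guarantees concern the exponent of $T$. In [6], for example, the leading coefficient depends on the noise power and on a gradient bound. Information-theoretic converses for convex objectives over Gaussian channels appear in [7], [8].

**Fluid Antenna Systems.** The channel model of [1] comes from [9], and more accurate correlation models are studied in [10]. Antenna positioning for OFDM is treated in [11]. The closest successor of [1] is [12]. It derives aggregation-error statistics for narrowband port selection and an optimality-gap bound under the Polyak–Łojasiewicz condition. We know of no earlier converse for FL with fluid antennas.

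**Optimization and Signaling Tools.** Our protocol draws on gradient differences [13], lazy updates [14], anchor gradients [15], norm-based scheduling [16], mixed analog and digital access [17], index modulation [18], and Kashin representations [19], [20]. Our converse draws on chain functions and the squashing map of [21], the gates and rarely informative samples of [2], and the splitting of a chain between machines [22], [23].

### B. Contribution and Organization

- We give a protocol with linear speedup in $M$, $E$ and $B$, whose leading term is free of the channel, the dimension and the heterogeneity (Theorem 1).
- We prove a converse that permits data-dependent port selection, nonlinear coding and unlimited feedback (Theorem 2). It identifies the optimal time to reach the centralized rate (Corollary 1).
- We show that the fluid antenna gain is linear in $G$ at very low power, grows as $\sqrt G$ at intermediate power, and is bounded at higher power (Proposition 1).

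Section II gives the model, Section III the protocol and theorems, and Section IV the scaling laws. Section V concludes, and the appendices contain the proofs.

*Notations:* $[a]=\{1,\dots,a\}$, and $\odot$ is the entrywise product. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. Information is measured in nats.

## II. Preliminaries

### A. Theoretical Background

*1) Federated Learning:* The $M\ge2$ devices minimize $L=\sum_m\rho_mL_m$, where $L_m(\boldsymbol\theta)=\mathbb E_{\zeta\sim\mathcal D_m}\ell(\zeta;\boldsymbol\theta)$. The weights $\rho_m$ are positive and sum to one. The initial model satisfies $L(\boldsymbol\theta^1)-\inf L\le\Lambda$.

*2) Fluid Antenna Systems:* On one subcarrier, the port gains are $(h_u)_{u\in[U]}\sim\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$. Here $\boldsymbol\Sigma$ is any covariance matrix with unit diagonal, so $G\ge1$. The model of [1] is the special case

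$$h_u=\sqrt{1-\mu_u^2}\,z_u+\mu_uz_1,\qquad \mu_u=J_0\Big(\frac{2\pi(u-1)W}{U-1}\Big),\tag{4}$$

with independent $z_u\sim\mathcal{CN}(0,1)$ and aperture $W>0$.

*3) Kashin Representation:* We use the following form of Kashin's theorem [19]. There is an absolute constant $c_{\rm K}$ such that, for every $d$, some $\boldsymbol\Phi\in\mathbb R^{d\times2d}$ with $\boldsymbol\Phi\boldsymbol\Phi^{\mathsf T}=\mathbf I_d$ represents every $\mathbf v\in\mathbb R^d$ as $\boldsymbol\Phi\mathbf z$ with $\|\mathbf z\|_\infty\le c_{\rm K}\|\mathbf v\|/\sqrt{2d}$.

### B. System Model

In each of $T$ rounds, every device first evaluates at most $EB$ sample gradients at points of its choice. Each evaluation uses a fresh independent sample, and this is the device's only access to the loss. Then $N$ OFDM symbols are sent, where $d=NF$ as in [1]. In each symbol, device $m$ chooses a port $u_m$ and an input $\mathbf x_m\in\mathbb C^F$ with $\|\mathbf x_m\|^2\le P$. The server receives

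$$\mathbf y=\sum_m\mathbf h_{m,u_m}\odot\mathbf x_m+\mathbf w,\qquad \mathbf w\sim\mathcal{CN}(\mathbf 0,N_0\mathbf I_F),$$

and $s=P/N_0$. Fading is independent across devices, subcarriers and symbols. The server knows the current channels, and each device knows its own.

As in [1], the downlink is error-free and there is an error-free control link for scalar reports. Formally, the server may poll devices for bits during the communication phase of any round. A *protocol* is any randomized use of these resources after which the server outputs a model $\hat{\boldsymbol\theta}$.

## III. Order-Optimal FAS-Aided Over-the-Air Federated Learning

### A. Operational Structure

Let $k$ attain the maximum in (2), and let $q$ be the largest integer with $k8^{q-1}\le F$. Put

$$Q=2^{q-1},\qquad \tau^2=\tfrac12\max\{1,G/(kq)\},\qquad n=\lceil kq/C\rceil.$$

A vector of norm at most $\beta$ is sent through its Kashin coefficients, which are bounded by $\alpha=c_{\rm K}\beta/\sqrt{2d}$. A *pass* consists of $\lceil2d/(kq)\rceil$ symbols. Each symbol handles $kq$ coefficients, with padding in the last one.

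**Port selection.** If $G\le kq$, devices use port 1. Otherwise, a device about to use the subcarrier set $\mathcal K$ selects

$$u_m=\arg\max_u\Big|\sum_{f\in\mathcal K}h_{m,u,f}\Big|.\tag{5}$$

**Analog mode at level $r$.** The devices share a norm bound $\beta$ and use the first $kq$ subcarriers for $24r$ passes. Each coefficient $z$ is sent at most once, in the first pass in which its channel has $|h|\ge\tau$. It is sent as $\gamma z/h$, where $\gamma^2=P\tau^2/(kq\alpha^2)$. The server adds the real parts over the passes, divides by $\gamma$ and by the delivery probability, and applies $\boldsymbol\Phi$. It averages $rn$ independent repetitions.

**Dedicated mode.** Up to $q$ devices receive disjoint bands, and each uses its own norm bound $\beta_m$. A band has $k$ blocks, a block has $Q$ cells, and a cell has $Q$ subcarriers. In each symbol, a cell is represented by its strongest subcarrier if $G\le kq$, and by its first subcarrier otherwise.

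The device rounds each coefficient to $\pm\alpha$ without bias. Each group of $q$ signs determines a cell of one block and a polarity, through a bijection in which negating all signs reverses only the polarity. The device applies the port rule to the $k$ chosen representatives, so the port may depend on the data. On each of them it sends $\pm A/h$ if $|h|^2\ge q\tau^2$, where $A^2=Pq\tau^2/k$.

The server adds the real parts of each cell's representatives over $c_1n$ passes. In each block it decodes the cell of largest magnitude and its sign. It then rescales as in Lemma 2, applies $\boldsymbol\Phi$, and averages $\lceil32c_{\rm K}^2\rceil$ independent repetitions to obtain $\hat{\mathbf v}_m$. Here $c_1$ is a large absolute integer.

**Scheduling.** Fix $\varsigma=\kappa\Lambda/(M^2T)$. Given vectors $\mathbf v_m$, each device reports the integer $\lfloor\|\mathbf v_m\|^2/\varsigma\rfloor+1$ with a prefix code of logarithmic length. Let $\beta_m^2$ be $\varsigma$ times this integer, and let $\mathcal S$ contain the $\min\{q,M\}$ devices with the largest reports. We use two operations.

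- $\mathrm{Agg}_r(\mathbf v_m)$ estimates $\sum_m\mathbf v_m$. The devices in $\mathcal S$ use the dedicated mode. Any others then use the analog mode at level $r$, with $\beta=\min_{m\in\mathcal S}\beta_m$. The server adds the results.
- *Refresh* moves a reference $\mathbf c_m$, known to device $m$ and the server, toward a local anchor $\mathbf a_m$. With $\mathbf v_m=\mathbf a_m-\mathbf c_m$, the devices in $\mathcal S$ use the dedicated mode, and the server returns $\hat{\mathbf v}_m$. Each reports in one bit whether $\|\mathbf v_m-\hat{\mathbf v}_m\|\le\|\mathbf v_m\|/2$. If so, both sides add $\hat{\mathbf v}_m$ to $\mathbf c_m$.

Let $\bar\rho=\sum_m\rho_m^2$, $H=\lceil\ln M\rceil^2$ and $\chi=1+H\sqrt{\bar\rho}$. For a large absolute constant $c_0$, set

$$S=\Big\lfloor\frac T{c_0\Xi}\Big\rfloor,\qquad J=\min\Big\{S,\Big\lfloor\sqrt{\frac{\chi\kappa\Lambda EBT}{\bar\rho\sigma^2}}\Big\rfloor\Big\},\qquad \lambda=\frac1{c_0\chi\kappa},$$

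with $J=S$ if $\sigma=0$. If $J=0$, the output is $\boldsymbol\theta^1$. Otherwise let $b=EB\lfloor T/(4J)\rfloor$, $J'=\lceil J/H\rceil$ and $I=\lceil S/J'\rceil$.

> **Algorithm 1.** Each $\mathbf g_m$ is a fresh mini-batch gradient of size $b$.
>
> 1. Compute $\mathbf g_m$ at $\boldsymbol\theta^1$. Set $\mathbf a_m=\rho_m\mathbf g_m$ and $\mathbf c_m=\mathbf 0$, and run Refresh $S$ times.
> 2. For $j=1,\dots,J$:
>    - Compute $\mathbf g_m$ at $\boldsymbol\theta^j$.
>    - If $H$ divides $j-1$, begin an epoch. Set $\mathbf a_m=\rho_m\mathbf g_m$, run Refresh $I$ times, and set $\hat{\mathbf a}=\sum_m\mathbf c_m+\mathrm{Agg}_{\lceil\ln M\rceil}(\mathbf a_m-\mathbf c_m)$.
>    - Set $\hat{\mathbf g}^j=\hat{\mathbf a}+\mathrm{Agg}_1(\rho_m\mathbf g_m-\mathbf a_m)$ and $\boldsymbol\theta^{j+1}=\boldsymbol\theta^j-\lambda\hat{\mathbf g}^j$.
> 3. Output $\boldsymbol\theta^j$ for a uniformly random $j\in[J]$.

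### B. Convergence Analysis

We keep the assumptions of [1].

**(A1)** Each $\nabla L_m$ is $\kappa$-Lipschitz.

**(A2)** Sample gradients have variance at most $\sigma^2$.

**(A3)** Sample gradients are unbiased.

**(A4)** $M^{-1}\sum_m\|\nabla L_m(\boldsymbol\theta)-\nabla L(\boldsymbol\theta)\|^2\le\delta^2$ for all $\boldsymbol\theta$.

**Theorem 1.** *If $T\ge c_0H\Xi$, Algorithm 1 ends within $T$ rounds, meets the power constraint in every symbol, and satisfies*

$$\mathbb E\|\nabla L(\hat{\boldsymbol\theta})\|^2\lesssim\sqrt{\frac{\chi\bar\rho\kappa\Lambda\sigma^2}{EBT}}+\frac\Xi T\Big(\chi\kappa\Lambda+M\rho_{\max}^2\delta^2e^{-T/(4c_0M\Xi)}\Big).$$

*Its expected number of control bits is bounded independently of $N$. For $\rho_m=1/M$ we have $\chi\lesssim1$, and therefore*

$$\mathbb E\|\nabla L(\hat{\boldsymbol\theta})\|^2\lesssim\varepsilon_{\rm c}+\varepsilon_{\rm w}+\frac{\delta^2\Xi}{MT}e^{-T/(4c_0M\Xi)}.$$

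*Proof:* See Appendix B. ∎

The ratio of (1) to $\varepsilon_{\rm c}$ is at least $M\sqrt{EB(1+dF/s)}$. The proof also uses (A4) only at $\boldsymbol\theta^1$.

### C. Optimality of the Antenna Port Selection

Call a protocol *admissible* if it uses at most $d/10^4$ control bits in expectation on every problem satisfying the assumptions. Without such a limit, the control link could replace the channel. Algorithm 1 is admissible for large $N$.

Let $\mathcal E^*$ be the infimum, over admissible protocols, of the worst-case value of $\mathbb E\|\nabla L(\hat{\boldsymbol\theta})\|^2$.

**Theorem 2.** *Let $\rho_m=1/M$, and fix all parameters except $N$ and $d=NF$. For all sufficiently large $N$,*

$$\mathcal E^*\gtrsim\min\Big\{\kappa\Lambda,\ \delta^2,\ \varepsilon_{\rm c}+\varepsilon_{\rm c}^{4/5}\varepsilon_{\rm w}^{1/5}+\frac{\varepsilon_{\rm w}}{\min\{M^2,\Xi\}}\Big\}.\tag{6}$$

*This holds even if every node knows all channels in advance.*

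*Proof:* See Appendix C. ∎

Define

$$T_*=\frac{\kappa\Lambda MEB}{\sigma^2}\Big(\frac FC\Big)^2.$$

Since $\varepsilon_{\rm w}/\varepsilon_{\rm c}=(T_*/T)^{1/2}$, the two theorems give the following.

**Corollary 1.** *Suppose that $\rho_m=1/M$, $\sigma>0$, $T\ge c_0H\Xi$, $\delta^2\le M\kappa\Lambda$ and $\varepsilon_{\rm c}+\varepsilon_{\rm w}\le\min\{\kappa\Lambda,\delta^2\}$. For all sufficiently large $N$,*

$$1+\Big(\frac{T_*}T\Big)^{1/10}+\frac{(T_*/T)^{1/2}}{\min\{M^2,\Xi\}}\ \lesssim\ \frac{\mathcal E^*}{\varepsilon_{\rm c}}\ \lesssim\ 1+\Big(\frac{T_*}T\Big)^{1/2}.$$

*Thus $\mathcal E^*\lesssim\varepsilon_{\rm c}$ if and only if $T\gtrsim T_*$, uniformly in $M$, $U$, $F$, $s$ and $\boldsymbol\Sigma$. If either $M$ or $\Xi$ is bounded, then $\mathcal E^*\asymp\varepsilon_{\rm c}+\varepsilon_{\rm w}$.*

## IV. Scaling Results

Let $C_{\rm fix}$ be the value of (2) for a fixed antenna, for which $G=1$. A fluid antenna divides $\varepsilon_{\rm w}$ by $C/C_{\rm fix}$, and divides $T_*$ by the square of this ratio.

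**Proposition 1.**

1. *Always $G\le1+\ln U$. Under (4), $G\ge c_W(1+\ln U)$, where $c_W>0$ depends only on $W$.*
2. *Always $C/C_{\rm fix}\le1+\min\{G/l_1,\sqrt{G/C_{\rm fix}}\}$.*
3. *Let $\tilde C=sl_1+\min\{sG,\sqrt{sGl_1}\}$. If $\tilde C\le\sqrt F$, then $\tilde C/8\le C\le\tilde C$.*

*Proof:* See Appendix D. ∎

*1) Various $U$:* If $U$ is at most polynomial in $F$, then $C/C_{\rm fix}$ is bounded at every power. Subcarrier selection already provides a gain of the same order as port selection.

*2) Various $P$:* If $G\ge l_1=\ln(eF)$ and $\tilde C\le\sqrt F$, there are three regimes.

| Range of $s$ | Order of $C$ | Order of $C/C_{\rm fix}$ |
|---|---|---|
| $s\le l_1/G$ | $sG$ | $G/l_1$ |
| $l_1/G\le s\le G/l_1$ | $\sqrt{sGl_1}$ | $\sqrt{G/(sl_1)}$ |
| $s\ge G/l_1$ | $sl_1$ | $1$ |

For $s\ge F$, we have $\Xi=1$ for every antenna. These statements concern the best protocol. They do not preclude the gains observed for the particular algorithm simulated in [1].

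## V. Conclusion

The quantity $C$ determines, up to absolute constants, how long FAS-aided over-the-air FL needs to reach the centralized rate. For a fixed number of devices it also determines the minimax error. The guarantee is for Algorithm 1 rather than FAir-FL itself, and we have neither optimized its constants nor simulated it. As in [1], channel estimation costs are not counted. The converse is a high-dimensional oracle bound, and the exact dependence on $M$ for $T\ll T_*$ remains open.

## Appendix A: Useful Lemmas

The sequence $kl_k$ increases to $F$, so $C\le F$ and $\Xi\ge1$.

The variable $X=\max_u|h_u|$ is a $2^{-1/2}$-Lipschitz function of a real standard Gaussian vector. The Gaussian Poincaré and concentration inequalities [24] therefore give

$$\operatorname{Var}(X^2)\le2G,\qquad \Pr[X>\sqrt G+t]\le e^{-t^2}\quad(t\ge0).\tag{7}$$

**Lemma 1.** *Let $\mathcal K$ be independent of the current channel. Under (5), each $f\in\mathcal K$ has $|h_{m,u_m,f}|^2\ge G/(2|\mathcal K|)$ with probability at least $1/24$. This probability depends only on $|\mathcal K|$ and $\boldsymbol\Sigma$.*

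*Proof.* Omit $m$. The vector with entries $Z_u=|\mathcal K|^{-1/2}\sum_{f\in\mathcal K}h_{u,f}$ has law $\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$. By (7), $\mathbb EX^4\le3G^2$. The Paley–Zygmund inequality gives $\Pr[\max_u|Z_u|^2\ge G/2]\ge1/12$.

The residuals $h_{u,f}-Z_u/\sqrt{|\mathcal K|}$ are symmetric and independent of the whole vector $(Z_u)$. With conditional probability at least $1/2$, adding the residual at the selected port therefore does not reduce the magnitude. The last claim follows from exchangeability of the subcarriers. ∎

For a family $(\mathbf v_m)$, write $\Theta=\sum_m\|\mathbf v_m\|^2$, and let $\Omega$ be the sum of its $\min\{q,M\}$ largest terms. Then

$$\Omega\le\Theta\le M\Omega,\qquad \Omega\le\sum_{m\in\mathcal S}\beta_m^2\le\Omega+M\varsigma.\tag{8}$$

**Lemma 2.** *Both operations meet the power constraint. Conditionally on their inputs:*

1. *$\mathrm{Agg}_r$ takes $O(r^2\Xi)$ rounds and has mean squared error $\lesssim e^{-r}\Theta+\Omega+M\varsigma$.*
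2. *Refresh takes $O(\Xi)$ rounds and reduces $\Theta$ by at least $\Omega/2-M\varsigma$ in expectation. Each $\mathbf v_m$ is either unchanged or reduced to at most half its norm.*

*Proof.* The definition of $q$ gives $q\le l_k\le4q$ and $kqQ^2\le kQ^3\le F$, so the dedicated bands fit. It also gives $C\le4kq$ and $C\le s(4q+G/k)\le10sq\tau^2$. Hence

$$ns\tau^2\ge k/10,\qquad n\Big\lceil\frac{2d}{kq}\Big\rceil\le\frac{5kq}C\cdot\frac{3d}{kq}=15N\Xi.\tag{9}$$

Thus $n$ passes take $O(\Xi)$ rounds, which proves the time bounds. The two modes use power at most $kq\gamma^2\alpha^2/\tau^2=P$ and $kA^2/(q\tau^2)=P$.

*Analog mode.* A subcarrier passes the threshold with probability $e^{-1/2}$ if $G\le kq$, and with probability at least $1/24$ otherwise. All coefficients therefore have the same delivery probability $\pi\ge1-e^{-r}$.

The rescaled omissions have mean zero and are independent across devices. They contribute at most $c_{\rm K}^2\Theta(1-\pi)/\pi\lesssim e^{-r}\Theta$ to the error. By (9), the noise in one repetition contributes

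$$\frac{12rdN_0}{\gamma^2\pi^2}\lesssim\frac{rkq\beta^2}{s\tau^2}\lesssim rnq\beta^2.$$

After averaging, the error is $\lesssim e^{-r}\Theta+q\beta^2$. Whenever this mode is used, $q\beta^2\le\sum_{\mathcal S}\beta_m^2$.

*Dedicated mode.* Each pulse is sent with a message-independent probability $\pi'\ge1/24$. For $G>kq$, this is Lemma 1. Otherwise $\pi'=1-(1-e^{-q/2})^Q\ge1-e^{-1/2}$.

Let $n'=c_1n$. Every cell accumulates independent $\mathcal N(0,n'N_0/2)$ noise, and the correct cell also accumulates $\pm A\cdot\mathrm{Bin}(n',\pi')$. By (9), $n'A^2/N_0\ge c_1q/10$.

For large $c_1$, the binomial count is at least $n'/48$ with probability at least $7/8$. All $Q$ noise terms are smaller than $n'A/96$ in magnitude with probability at least

$$1-2Q\exp\big(-n'A^2/(96^2N_0)\big)\ge7/8.$$

A block is therefore decoded correctly with probability at least $3/4$.

A wrongly chosen cell has uniform polarity and contributes zero to the mean of the decoded signs. Their mean is thus $\vartheta$ times the transmitted signs, where $\vartheta\ge1/2$ is a known constant independent of the message. The server rescales by $\alpha/\vartheta$. Each repetition is then unbiased and has norm at most $2c_{\rm K}\beta_m$. After averaging,

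$$\mathbb E\hat{\mathbf v}_m=\mathbf v_m,\qquad\mathbb E\|\hat{\mathbf v}_m-\mathbf v_m\|^2\le\beta_m^2/8.$$

These errors are independent across devices, so part 1 follows from (8).

Whether or not a refresh is accepted, the new residual has norm at most $2\|\hat{\mathbf v}_m-\mathbf v_m\|$. The expected decrease of $\Theta$ is therefore at least $\sum_{\mathcal S}(\beta_m^2/2-\varsigma)$. This proves part 2. ∎

**Lemma 3.** *Suppose $C<F$. There is a function $Y_m$ of the current channels of device $m$, with $\mathbb EY_m\lesssim C$, such that the following holds. Fix the channels and a device set $\mathcal S$. For any joint law of their ports and inputs, independent of $\mathbf w$, the mutual information between these choices and $\sum_{m\in\mathcal S}\mathbf h_{m,u_m}\odot\mathbf x_m+\mathbf w$ is at most $|\mathcal S|\sum_{m\in\mathcal S}Y_m$.*

*Proof.* For any $k\in[F]$, let

$$Z_{m,k}=\max_u\max_{|\mathcal K|=k}\sum_{f\in\mathcal K}|h_{m,u,f}|^2.$$

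Take a $1/2$-net of the unit sphere on each support of size $k$. Their union has at most $\binom Fk25^k\le e^{5kl_k}$ points, and $\sqrt{Z_{m,k}}\le2\max_{\mathbf e}\max_u|\mathbf e^{\mathsf H}\mathbf h_{m,u}|$ over these points. For each $\mathbf e$, the inner maximum has the law of $X$. A union bound in (7) gives

$$\mathbb EZ_{m,k}\lesssim kl_k+G.\tag{10}$$

Put $\mathbf r_m=\mathbf h_{m,u_m}\odot\mathbf x_m/\sqrt{N_0}$ and $y_m=sZ_{m,k}/k$. Information through unit complex Gaussian noise is at most the expected signal energy. By Cauchy–Schwarz, $Y_m=sZ_{m,1}$ is therefore one valid choice.

For another choice, consider the $k$ strongest subcarriers of the selected port. Outside them, $\mathbf r_m$ has energy at most $y_m$. On them, its real and imaginary parts have total absolute value at most $\sqrt{2ky_m}\le k+y_m$.

Round these parts toward zero and set all other entries to zero. The resulting Gaussian-integer vector $\mathbf n_m$ takes at most

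$$\binom Fk2^{2k}\binom{\lfloor k+y_m\rfloor+2k}{2k}\le e^{kl_k}\,2^{5k+y_m}$$

values, and $\|\mathbf r_m-\mathbf n_m\|^2\le2k+y_m$. Reveal all the $\mathbf n_m$, and apply the energy bound to the remainder. The information is at most

$$\sum_{m\in\mathcal S}(kl_k+5k+y_m)+|\mathcal S|\sum_{m\in\mathcal S}(2k+y_m).$$

Thus $Y_m=8kl_k+2y_m$ is also valid.

Since $C<F$, there is a smallest $k$ with $s(l_k+G/k)\le kl_k$. If $k=1$, then (10) shows that the first choice has mean $\lesssim s(l_1+G)\le C$. If $k>1$, the second choice has mean $\lesssim kl_k\le2(k-1)l_{k-1}\le2C$. ∎

## Appendix B: Proof of Theorem 1

Smoothness gives $\|\nabla L(\boldsymbol\theta^1)\|^2\le2\kappa\Lambda$, which settles the case $J=0$. Assume $J\ge1$, and put $\nu=\bar\rho\sigma^2/b$. All second moments below are finite, by Lemma 2 and induction.

**Rounds.** The $J+1$ mini-batches take at most $T/2$ rounds. Since $J,H\le S$, communication takes $O(\Xi)$ times

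$$S+J'I+J'H+J\le6S$$

rounds. This is at most $T/2$ for large $c_0$.

**Initialization.** Let $V_i=\mathbb E\sum_m\|\rho_m\nabla L_m(\boldsymbol\theta)-\mathbf c_m\|^2$, evaluated at the start of epoch $i$. Let $V_{J'+1}$ be its final value.

At the start of Step 1, $\mathbb E\Theta\le2M\rho_{\max}^2\delta^2+4\kappa\Lambda+\nu$. By Lemma 2 and (8), a refresh takes $\Theta$ to at most $(1-\frac1{2M})\Theta+M\varsigma$ in expectation. Hence

$$V_1\lesssim M\rho_{\max}^2\delta^2e^{-S/(2M)}+\kappa\Lambda+\nu.\tag{11}$$

**One epoch.** Let $\boldsymbol\xi_m$ be the sampling error in $\mathbf a_m$, so that $\mathbb E\sum_m\|\boldsymbol\xi_m\|^2\le\nu$. Let $\mathbf v_m^-$ and $\mathbf v_m^+$ denote $\mathbf a_m-\mathbf c_m$ before and after the $I$ refreshes. Put $D_m=\|\mathbf v_m^-\|^2-\|\mathbf v_m^+\|^2$, and let $\Omega_i$ be the value of $\Omega$ for $(\mathbf v_m^+)$. Refreshes never increase $\Omega$, so

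$$\mathbb E\sum_mD_m\ge I(\mathbb E\Omega_i/2-M\varsigma).\tag{12}$$

Either $\mathbf v_m^+=\mathbf v_m^-$ or $\|\mathbf v_m^+\|\le\|\mathbf v_m^-\|/2$. In both cases $\|\mathbf v_m^+-\mathbf v_m^-\|^2\le3D_m$. Young's inequality then gives

$$\|\mathbf v_m^+-\boldsymbol\xi_m\|^2\le\|\mathbf v_m^--\boldsymbol\xi_m\|^2-D_m/2+6\|\boldsymbol\xi_m\|^2.\tag{13}$$

Let $R_i$ be the total length of the model steps in epoch $i$. During the epoch, $\rho_m\nabla L_m$ moves by at most $\rho_m\kappa R_i$. Since $\|\mathbf v_m^+\|\le\sqrt{\Omega_i}$ and $\sum_m\rho_m=1$, this movement increases $\sum_m\|\rho_m\nabla L_m-\mathbf c_m\|^2$ by at most

$$2\kappa R_i\sqrt{\Omega_i}+\sum_m\|\boldsymbol\xi_m\|^2+2\bar\rho\kappa^2R_i^2.$$

Use $2\kappa R_i\sqrt{\Omega_i}\le I\Omega_i/8+8\kappa^2R_i^2/I$, together with (12) and (13), to obtain

$$V_{i+1}\le V_i-\frac I8\mathbb E\Omega_i+\frac{IM\varsigma}2+7\nu+\Big(\frac8I+2\bar\rho\Big)\kappa^2\mathbb ER_i^2.\tag{14}$$

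**Gradient error.** Put $H'=\min\{H,J\}$ and $\bar X=J^{-1}\sum_j\mathbb E\|\boldsymbol\theta^{j+1}-\boldsymbol\theta^j\|^2$. We have

$$J\le J'H'\le2J,\qquad IJ'\ge S,\qquad I\ge H'/2,\qquad \frac1{J'}\sum_i\mathbb ER_i^2\le H'^2\bar X.$$

Summing (14) gives

$$\frac1{J'}\sum_i\mathbb E\Omega_i\lesssim\frac{V_1}S+\nu+M\varsigma+(1+\bar\rho H)\kappa^2\bar X.$$

In epoch $i$, the error $\hat{\mathbf g}^j-\nabla L(\boldsymbol\theta^j)$ has three parts.

- The error of $\hat{\mathbf a}$ has second moment $\lesssim\mathbb E\Omega_i+M\varsigma$, because $e^{-\lceil\ln M\rceil}\Theta\le\Omega$.
- The error of $\mathrm{Agg}_1$ has second moment $\lesssim\nu+\bar\rho\kappa^2\mathbb ER_i^2+M\varsigma$.
- The sampling error of $\sum_m\rho_m\mathbf g_m$ has second moment at most $\nu$.

Consequently,

$$\frac1J\sum_j\mathbb E\|\hat{\mathbf g}^j-\nabla L(\boldsymbol\theta^j)\|^2\lesssim\frac{V_1}S+\nu+M\varsigma+\chi^2\kappa^2\bar X,\tag{15}$$

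with a constant independent of $c_0$.

**Descent.** Smoothness and the identity $2\mathbf a^{\mathsf T}\mathbf b=\|\mathbf a\|^2+\|\mathbf b\|^2-\|\mathbf a-\mathbf b\|^2$ yield

$$\mathbb E\|\nabla L(\hat{\boldsymbol\theta})\|^2+\Big(\frac1{\lambda^2}-\frac\kappa\lambda\Big)\bar X\le\frac{2\Lambda}{\lambda J}+\frac1J\sum_j\mathbb E\|\hat{\mathbf g}^j-\nabla L(\boldsymbol\theta^j)\|^2.$$

For large $c_0$, the left side absorbs the last term of (15). Thus

$$\mathbb E\|\nabla L(\hat{\boldsymbol\theta})\|^2+\chi^2\kappa^2\bar X\lesssim\frac{\chi\kappa\Lambda}J+\frac{V_1}S+\nu+M\varsigma.\tag{16}$$

Substituting (11), $\nu\le8J\bar\rho\sigma^2/(EBT)$, $S\ge T/(2c_0\Xi)$ and the value of $J$ proves the error bound.

Finally, (11), (14) and (16) bound the mean of every reported integer independently of $N$. There are $O(MS)$ reports and acknowledgments, which proves the claim about control bits. ∎

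## Appendix C: Proof of Theorem 2

We construct a problem with $K$ stages. In each stage, one group of devices must convey a hidden vector of dimension about $d/2$ to the other group. Symbols introduced here are local to this appendix.

### 1) The hard function

Reserve a block $\boldsymbol\theta_0$ of dimension $d_0=\lceil d/2\rceil$ and blocks $\boldsymbol\theta_1,\dots,\boldsymbol\theta_K$ of dimension $d_1=\lfloor d/(2K)\rfloor$. Draw independent uniform sign vectors, normalized to unit length,

$$\boldsymbol\omega_0,\dots,\boldsymbol\omega_{K-1}\in\mathbb R^{d_0},\qquad\mathbf e_1,\dots,\mathbf e_K\in\mathbb R^{d_1}.$$

With $\Pi(\mathbf x)=\mathbf x/\sqrt{1+\|\mathbf x\|^2}$, define the features $a_j=\mathbf e_j^{\mathsf T}\Pi(\boldsymbol\theta_j)$ and $b_i=\boldsymbol\omega_i^{\mathsf T}\Pi(\boldsymbol\theta_0)$. They lie in $(-1,1)$, and their gradients and Hessians have norm $O(1)$.

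Fix smooth nondecreasing functions $\Psi$ and $\Psi_0$. Let $\Psi=0$ on $(-\infty,1/4]$ and $\Psi=1$ on $[1/2,\infty)$. Let $\Psi_0=0$ on $(-\infty,1/8]$, with $\Psi_0'\ge4+24\|\Psi'\|_\infty$ on $[1/4,1/2]$.

Put $\pi_0=1$, $\pi_j=\Psi(a_j)$ and $\Gamma_i=\pi_i\prod_{j>i}(1-\pi_j)$. Then $\Gamma_i$ is the probability that the last success in independent trials with probabilities $\pi_0,\dots,\pi_K$ occurs at $i$. Define $f=f_0+f_A+f_B$, where

$$f_0=\tfrac12\|\boldsymbol\theta\|^2-\sum_{j=1}^K\Psi_0(a_j),\qquad f_A=-4\sum_{i<K}\Gamma_ib_i,\qquad f_B=-4\sum_{i<K}\Gamma_i\Psi(b_i)(1+a_{i+1}).$$

**Lemma 4.** *We have $f(\mathbf 0)-\inf f\lesssim K$. The gradients of $f_A,f_B$ and the Hessians of $f_0,f_A,f_B$ have norm $O(1)$. If $a_K\le1/2$, then $\|\nabla f\|\ge1$.*

*Proof.* The gap bound is immediate, and the Hessian of $f_0$ is block diagonal with bounded blocks.

Both $f_A$ and $f_B$ have the form $\sum_i\Gamma_i\varphi_i$, where the $\varphi_i$ and their first two derivatives are bounded. By the product rule, it suffices to bound the gradient and Hessian of $Y=\sum_i\eta_i\Gamma_i$ for arbitrary constants $|\eta_i|\le1$. For the cross term of the Hessian, take the $\eta_i$ proportional to directional derivatives of the $\varphi_i$.

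We have

$$\frac{\partial Y}{\partial\pi_j}=(\eta_j-Y_{<j})\prod_{l>j}(1-\pi_l),\tag{17}$$

where $|Y_{<j}|\le1$ and $Y_{<j}$ depends only on the earlier probabilities. Since $\Psi\ge0$, Taylor's theorem gives $\Psi'^2\le2\|\Psi''\|_\infty\Psi$. Hence $\|\nabla\pi_j\|^2\lesssim\pi_j$. These gradients lie in distinct blocks, so $\|\nabla Y\|^2\lesssim\sum_j\Gamma_j\le1$.

The diagonal Hessian blocks of $Y$ are bounded. The off-diagonal blocks have total squared Frobenius norm

$$\lesssim\sum_{j<l}\pi_j\pi_l\prod_{i>j,\ i\ne l}(1-\pi_i)\le1,$$

because each summand is the probability that the last two successes are $j$ and $l$. This proves the derivative bounds.

For the final claim, we first show that, for any unit vector $\mathbf e$,

$$a=\mathbf e^{\mathsf T}\Pi(\mathbf x)\le\tfrac12,\quad\gamma\ge4\quad\Longrightarrow\quad\|\mathbf x-\gamma\nabla a\|\ge1.\tag{18}$$

Let $R=\sqrt{1+\|\mathbf x\|^2}$ and $\mathbf g=\mathbf x-\gamma\nabla a=(1+\gamma a/R^2)\mathbf x-\gamma\mathbf e/R$. Then $\mathbf e^{\mathsf T}\mathbf g=aR-\gamma(1-a^2)/R$. Suppose $\|\mathbf g\|<1$.

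- If $a\ge0$, the part of $\mathbf x$ orthogonal to $\mathbf e$ has norm below 1. Thus $R^2<8/3$, and $\mathbf e^{\mathsf T}\mathbf g\le R/2-3/R<-1$.
- If $a<0$, then $\mathbf x^{\mathsf T}\mathbf g=\|\mathbf x\|^2-\gamma a/R^2\ge\|\mathbf x\|^2$. Thus $\|\mathbf x\|<1$, and $\mathbf e^{\mathsf T}\mathbf g<-\sqrt2$.

Both cases are contradictions, which proves (18).

Now suppose $\|\nabla f\|<1$ and $a_K\le1/2$. The gradient in block $j$ is $\boldsymbol\theta_j-\gamma_j\nabla a_j$, where (17) gives $\gamma_j\ge\Psi_0'(a_j)-24\|\Psi'\|_\infty$. By (18), no $a_j$ lies in $[1/4,1/2]$. Every $\pi_j$ is therefore locally constant and equal to 0 or 1.

Let $i<K$ be the last index with $\pi_i=1$. Locally,

$$f=f_0-4b_i-4\Psi(b_i)(1+a_{i+1}).$$

Applying (18) to block 0 gives $b_i>1/2$. Applying it next to block $i+1$ gives $a_{i+1}>1/2$. This contradicts the choice of $i$. ∎

### 2) The learning problem

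Let $\epsilon^2$ be a sufficiently small absolute multiple of the right side of (6), which we may assume is positive. Split the devices into groups $\mathcal A$ and $\mathcal B$ of sizes $\lceil M/2\rceil$ and $\lfloor M/2\rfloor$. Their unscaled sample losses are, respectively,

$$f_0+\frac\zeta p\frac M{|\mathcal A|}f_A\qquad\text{and}\qquad f_0+\frac M{|\mathcal B|}f_B,\qquad\zeta\sim\mathrm{Bernoulli}(p).$$

Let $c$ be a large absolute constant. Replace each loss $\varphi$ by $(c\epsilon^2/\kappa)\,\varphi(\kappa\boldsymbol\theta/(c\epsilon))$, start at $\mathbf 0$, and take

$$K=\Big\lfloor\frac{\kappa\Lambda}{c^2\epsilon^2}\Big\rfloor\ge1,\qquad\frac1p=1+\Big\lfloor\frac{\sigma^2}{c\epsilon^2}\Big\rfloor.$$

By Lemma 4, (A1)–(A4) and the gap bound hold, and $\|\nabla L\|\ge\epsilon$ wherever $a_K\le1/2$. Features are now evaluated at the rescaled point. Since $1/p$ is an integer, finite datasets realize this problem. Neither $K$ nor $p$ depends on $N$, and $o(1)$ below refers to $N\to\infty$.

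### 3) A staged run

Stop the control link after $d/1000$ bits. By Markov's inequality, this changes the run with probability at most $1/10$. Draw all samples, channels and random seeds in advance.

Couple the run to a *staged run* that starts in stage 0. In stage $i<K$, a *hit* is a query with $b_i>1/4$ by a device in $\mathcal B$. Gradients are computed with $a_j$ and $b_j$ replaced by zero for all $j>i$. The one exception is that a device uses the true $a_{i+1}$ from its first hit onward. The stage increases by one at the end of any round containing a hit.

If all suppressed features are at most $1/8$ at a query, its answer equals the true answer. For a non-hit by a device in $\mathcal B$, this uses $\Psi(b_i)=\Psi'(b_i)=0$.

By induction, each query, and the event that given features are suppressed for it, are determined without the vectors defining those features. For a normalized sign vector $\mathbf e\in\mathbb R^{d'}$ and a fixed $\|\mathbf x\|\le1$, Hoeffding's inequality gives

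$$\Pr[\mathbf e^{\mathsf T}\mathbf x>t]\le e^{-d't^2/2}.\tag{19}$$

Outside an event of probability $2K(MEBT+1)e^{-d_1/128}=o(1)$, the two runs therefore agree, and the output has $a_K\le1/8$ unless stage $K$ has been reached.

### 4) The duration of a stage

Let $\mu=pMEB$. For a small absolute constant $c_2$, set

$$D_*=\max\{\mu^{-1},\ \Xi^{1/3}\mu^{-2/3},\ \Xi/M^2\},\qquad D=\lfloor c_2D_*\rfloor.$$

We claim that, given the history at its start, a stage ends within $D$ rounds with probability $P_{\rm hit}\le1/4$. The protocol is taken to be idle after round $T$. The claim is trivial for $D=0$, so assume $D\ge1$.

At the start of stage $i$, the vector $\boldsymbol\omega_i$ is uniform given the history. Continue stage $i$ for $D$ rounds, suppressing $b_i$ as well in all answers to $\mathcal B$ and ignoring hits. This continuation agrees with the staged run up to and including the first hitting query.

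Let $\mathcal Z$ consist of the history, the earlier hidden vectors, and all samples, channels and seeds. Let $\mathcal T$ be the channel outputs and control bits of these $D$ rounds. Let $\mathcal S\subseteq\mathcal A$ be the devices with a sample $\zeta=1$ in these rounds. Then

$$\mathbb E|\mathcal S|\le\mu D,\qquad\mathbb E|\mathcal S|^2\le\min\{M^2,\mu D+\mu^2D^2\}.\tag{20}$$

All actions of devices outside $\mathcal S$ are causal functions of $(\mathcal Z,\mathcal T)$. If $\boldsymbol\omega_i$ were independent of this pair, (19) would bound the probability of a hit by $DMEBe^{-d_0/32}\le e^{-d/100}$ for large $N$.

This independence holds when $\mathcal S$ is empty. Hence $P_{\rm hit}\le\mu D+o(1)$, which proves the claim if $D_*=1/\mu$.

Otherwise $D_*>\max\{1,1/\mu\}$, which forces $\Xi>1$. Given $\mathcal Z$ and the past transcript, subtract the known signals of devices outside $\mathcal S$ and apply Lemma 3 to each symbol. The channels are independent of $\mathcal S$, so the chain rule gives

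$$I(\boldsymbol\omega_i;\mathcal T\mid\mathcal Z)\le O(DNC)\,\mathbb E|\mathcal S|^2+d/1000.$$

Data processing, applied to the indicator of a hit, bounds the same information below by $P_{\rm hit}\,d/100-\ln2$. Since $NC/d=1/\Xi$,

$$P_{\rm hit}\le O\big(D\,\mathbb E|\mathcal S|^2/\Xi\big)+1/10+o(1).$$

For either remaining value of $D_*$, (20) and $\mu D_*\ge1$ give $D\,\mathbb E|\mathcal S|^2\le2c_2\Xi$. The claim follows for small $c_2$.

### 5) Completion

The expected number of stages that end within $D$ rounds is at most $K/4$. With probability at least $1/2$, completing all stages therefore takes more than $K(D+1)/2$ rounds. Since $1/\mu\gtrsim\sigma^2/(MEB\epsilon^2)$,

$$\frac{K(D+1)}{2T}\gtrsim\max\Big\{\frac{\kappa\Lambda}{T\epsilon^2},\ \Big(\frac{\varepsilon_{\rm c}}{\epsilon^2}\Big)^2,\ \Big(\frac{\varepsilon_{\rm c}^{4/5}\varepsilon_{\rm w}^{1/5}}{\epsilon^2}\Big)^{5/3},\ \frac{\varepsilon_{\rm w}}{M^2\epsilon^2}\Big\}.$$

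Our choice of $\epsilon$ makes the left side at least one. The original protocol thus has $\|\nabla L(\hat{\boldsymbol\theta})\|\ge\epsilon$ with probability at least $1/2-1/10-o(1)\ge1/3$. Some fixed choice of the hidden vectors gives expected squared gradient norm at least $\epsilon^2/3$. ∎

## Appendix D: Proof of Proposition 1

*Part 1.* A union bound gives $G\le\int_0^\infty\min\{1,Ue^{-t}\}\,dt=1+\ln U$.

Under (4) with $U\ge2$, at least $U/2$ ports have $|\mu_u|\le\bar\mu=\sup_{x\ge\pi W}|J_0(x)|<1$. Jensen's inequality in $z_1$ bounds $G$ below by $1-\bar\mu^2$ times the expected maximum of $\lceil U/2\rceil$ independent unit exponentials. This expectation is $\sum_{j\le\lceil U/2\rceil}1/j\gtrsim1+\ln U$.

*Part 2.* Let $C_0$ be the value of (2) with $G=0$, so that $C_0\le\min\{C_{\rm fix},sl_1\}$. Let $k$ attain $C$. If $s\ge k$, then $C\le kl_k\le C_0$. Otherwise $sl_k\le C_0$, and

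$$C\le C_0\Big(1+\frac G{kl_k}\Big)\le C_0\Big(1+\frac G{\max\{l_1,C\}}\Big).$$

In both cases, $C\le C_0+\min\{C_0G/l_1,\sqrt{C_0G}\}$. This proves part 2 and the upper bound in part 3.

*Part 3.* Take $k=\lceil\tilde C/l_1\rceil\le\lceil\sqrt F\rceil$. Then $l_k\ge0.3\,l_1$ and $kl_k\ge0.3\,\tilde C$.

If $k=1$, then $s(l_1+G)\ge\tilde C$. If $sl_1\ge\tilde C/2$, then $sl_k\ge\tilde C/8$. In the remaining case, $k\le2\tilde C/l_1$ and $sGl_1\ge\tilde C^2/4$, so $sG/k\ge\tilde C/8$. Thus $C\ge\tilde C/8$ in every case. ∎
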